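\documentclass{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\im}{im}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\title[Zero loss beyond the width]
{Zero loss beyond the width: depth guarantees for Deep Learning networks with general vector activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen and Moore proved that a deep learning (DL) network of constant width $M$ attains zero loss on $N<M$ generic inputs if its activation $\sigma:\R^M\to\R^M$ is a local diffeomorphism at one point. For every such $\sigma$ which is $C^2$ near that point and is not affine, we replace $M>N$ by $M+L>N$, where $L$ is the number of hidden layers. For real labels, this is optimal over the class up to two data points. If $\sigma$ is curved at that point, width and depth multiply: any $N$ distinct inputs are classified with zero loss by $O(N/(rM)+M)$ layers, where $r$ is a rank attached to the second derivative of $\sigma$. For large $N$, this order is optimal for every quadratic activation, and for every analytic activation with $r$ comparable to $M$. The activation need not act coordinate-wise, and the minimizers are constructed without gradient descent.
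\end{abstract}

\maketitle

\section{Introduction}

A deep network of width $M$ can reach zero $\cL^2$ loss on far more than $M$ training inputs, and this requires very little of its activation. Chen and Moore \cite[Theorem 2.1]{CM} allow the activation to be any map $\sigma:\R^M\to\R^M$ which is a local diffeomorphism at one point, and construct zero loss minimizers for $N<M$ generic inputs. They pull the labels back to the first layer and solve a linear regression there, so that depth contributes nothing. Much larger capacities are known for activations which act coordinate-wise, where the neurons of one layer can be assigned separate tasks. A general $\sigma$ couples all the coordinates, and those arguments are not available.

In this paper we quantify the contribution of depth for general $\sigma$. Unless $\sigma$ is affine, each layer pays for one more data point, and there are activations for which it pays for no more. If $\sigma$ bends lines at the given point, each layer pays for a number of data points of order $rM$, where $1\le r\le M-1$ is computed from the second derivative. For the usual smooth activations $r=M-1$, and the capacity is of the order of the total number of parameters. The main tool is an anisotropic rescaling under which a layer converges to a quadratic shear. The only activations on which this tool fails are locally projective, and we treat those by a separate geometric construction.

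\section{Deep Neural Networks}

Let $M\ge2$ and $Q\le M$. As in \cite{CM}, a network with $L$ hidden layers of width $M$ is a map
\begin{equation}\label{eq:net}
f_\theta=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1,\qquad A_\ell(x)=W_\ell x+b_\ell,
\end{equation}
where $A_1,\dots,A_L:\R^M\to\R^M$ and $A_{L+1}:\R^M\to\R^Q$. The vector $\theta$ of weights and biases has
\[
K=LM(M+1)+Q(M+1)
\]
components. Given inputs $x_1,\dots,x_N\in\R^M$ and labels $y_1,\dots,y_N\in\R^Q$, the cost is $\frac1{2N}\sum_j|f_\theta(x_j)-y_j|^2$, and \emph{zero loss is attained} if it vanishes for some $\theta$.

We speak of \emph{class labels} if the $y_j$ are taken from a family of $Q$ linearly independent vectors, with an arbitrary assignment of the inputs to classes. This is the setting of \cite{CM}. We speak of \emph{free labels} if the $y_j\in\R^Q$ are unrestricted. A statement holds for \emph{generic} inputs if it holds outside the zero set of a nonzero polynomial in $X=(x_1,\dots,x_N)$. This polynomial will never depend on the labels.

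\subsection{Curvature of the activation}

We call $z\in\R^M$ a \emph{regular point} if $\sigma$ is $C^2$ near $z$ and $D\sigma(z)$ is invertible. Thus we read ``local diffeomorphism'' in the $C^2$ sense. Away from $z$ we assume nothing, not even continuity. Put
\[
\Gamma(v)=\tfrac12 D\sigma(z)^{-1}D^2\sigma(z)[v,v].
\]
For a homogeneous quadratic map $\gamma$ on a vector space $E$, let $\gamma(u,u')$ be the associated symmetric bilinear map, and let
\[
\rad\gamma=\{u\in E:\gamma(u,\cdot)=0\},\qquad \rk\gamma=\max\{\codim\rad\gamma,\ \dim\spn\gamma(E)\}.
\]
For a scalar quadratic form, $\rk$ is the usual rank.

\begin{definition}[Curvature Ranks]
A \emph{compression} of $\Gamma$ is a map $\gamma=\Pi\circ\Gamma|_E$, where $E\subset\R^M$ is a subspace and $\Pi:\R^M\to\R^b$ is a linear surjection which vanishes on $E$. Let $r=r(\sigma,z)$ be the largest rank of a compression, and let $\rho=\rho(\sigma,z)$ be the largest rank of a compression with $b=1$.
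\end{definition}

We have $0\le\rho\le r\le M-1$, and both ranks are positive exactly when $\Gamma(v)\notin\R v$ for some $v$. If $b=1$ and $\pi=\Pi D\sigma(z)^{-1}$, then $\Pi$ and $2\Pi\circ\Gamma$ are the first two derivatives of $\pi\circ\sigma$ at $z$. Hence $\rho$ is the largest number of nonzero principal curvatures at $z$ of the preimage of a hyperplane through $\sigma(z)$. In each of the following examples such a preimage has a definite second fundamental form, so that $r=\rho=M-1$.
\begin{itemize}
\item The coordinate-wise action of any function $\varphi$ which is $C^2$ and not affine on some interval. Take $z=(a,\dots,a)$ with $\varphi'(a)\varphi''(a)\ne0$, and let $\pi$ be the sum of the coordinates. This includes $\tanh$, mollified ReLU and all polynomials of degree at least two.
\item A radial map $h(|x|^2)x$ at a regular point $z\neq0$ with $h'(|z|^2)\ne0$. Take $\pi=\langle z,\cdot\rangle$. This includes RMS normalization $x/\sqrt{\epsilon+|x|^2/M}$ with $\epsilon>0$.
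\item The reduced softmax $\big(e^{x^i}/(1+\sum_ke^{x^k})\big)_i$, with $\pi$ the sum of the coordinates.
\end{itemize}
Every intermediate value also occurs, since $x\mapsto x+\sum_{i\le k}(x^i)^2\,e_M$ has $r=\rho=k$ for $k<M$.

\subsection{Additive and multiplicative capacity}

An affine activation produces only affine networks, so it gains nothing from depth. Our first theorem says that there is no other exception.

\begin{theorem}\label{thm:add}
Let $\sigma:\R^M\to\R^M$ be any map which has a regular point and is not affine, and let $L\ge1$. Take class labels with $Q\le M$, or free labels with $Q\le\max\{1,M-2\}$. Then zero loss is attained
\begin{enumerate}
\item[(a)] for generic inputs, if $M+L>N$;
\item[(b)] for all pairwise distinct inputs, if $L\ge N$.
\end{enumerate}
\begin{proof}
This is carried out in Section \ref{sec:ffnn}.
\end{proof}
\end{theorem}

Curvature turns the sum of width and depth into a product.

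\begin{theorem}\label{thm:mult}
There is an absolute constant $C$ with the following property. Let $\sigma:\R^M\to\R^M$ be any map which has a regular point with $r\ge1$. For class labels with $Q\le M$, zero loss is attained
\begin{enumerate}
\item[(a)] for all pairwise distinct inputs, if $L\ge C\big(\frac{N}{rM}+M\big)$;
\item[(b)] for generic inputs, if $L\ge C\big(\frac{N}{\rho M}+Q\big)$.
\end{enumerate}
For free labels with $Q\le M/2$, the same holds if $L\ge CQ\big(\frac N{rM}+M\big)$ and $L\ge CQ\big(\frac N{\rho M}+1\big)$, respectively.
\begin{proof}
This is carried out in Section \ref{sec:mult}.
\end{proof}
\end{theorem}

Both theorems have converses.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\sigma(x)=x$ for $x\ne0$ and $\sigma(0)=e_1$; this map satisfies the hypothesis of Theorem \ref{thm:add}. If $N\ge M+L+2$, then for any inputs and almost all scalar free labels, zero loss is not attained. For generic inputs and class labels, zero loss requires $N<M+L+\max\{Q,N_{\max}\}$, where $N_{\max}$ is the size of the largest class.
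\item[(b)] Let $\sigma$ be real analytic on $\R^M$. If a class labelling which uses at least two classes is fitted with zero loss on a set of $X$ of positive measure, then $N\le K$. If for some $X$ a set of free labels of positive measure is fitted, then $QN\le K$.
\item[(c)] If $\sigma$ is a polynomial map of degree two and $r$ is its curvature rank at any regular point, then (b) holds with $K$ replaced by $K'=(6r+1)(2M+1)L+Q(M+1)$.
\end{enumerate}
\begin{proof}
This is carried out in Section \ref{sec:sharp}.
\end{proof}
\end{theorem}

\begin{remark}
Let $Q\ge2$, and let $L_*$ be the least depth at which all class labels can be fitted on almost every $X$. Theorems \ref{thm:mult} and \ref{thm:sharp} determine $L_*$ up to absolute constants in two cases:
\begin{align*}
L_*&\asymp N/M^2 &&\text{for every analytic $\sigma$ with $\rho\ge M/2$, if $N\ge3QM^2$;}\\
L_*&\asymp N/(rM) &&\text{for every quadratic $\sigma$ with $r\ge1$, if $N\ge 3rM^2$.}
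\end{align*}
The first formula also holds if $r\ge M/2$ and $N\ge3M^3$. For other analytic activations, a factor of order $M/r$ remains between our bounds.
\end{remark}

\begin{remark}
The count $K\ge QN$, which separates the under- and overparametrized regimes in \cite{CM}, is not necessary for fitting generic data with class labels. Take $r=M-1$, $Q=M$ and $N=M^3$. Theorem \ref{thm:mult} fits every set of distinct inputs with $K=O(M^3)$, while $QN=M^4$. For ReLU, a saving of this kind appears in \cite{YSJ}.
\end{remark}

\begin{remark}\label{rem:LN}
Softmax and layer normalization have no regular point. However, composing them with affine maps on both sides gives the reduced softmax on $\R^{M-1}$ and the radial map $x/\sqrt{1+|x|^2}$ on $\R^{M-2}$, respectively. For the latter, use \cite[Lemma 1]{NGJH} to obtain $x/|x|$ on $\R^{M-1}$, fix the last input coordinate at $1$, and drop the last output. After a linear projection which keeps the inputs distinct, Theorem \ref{thm:mult} applies. So for $M\ge4$ and $Q\le M-2$, these networks also reach zero loss on class labels with $O(N/M^2+M)$ layers.
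\end{remark}

\begin{remark}
The minimizers are obtained from linear algebra, a choice of small scales and, when $r\ge1$, a contraction iteration. For $r\ge1$ and free labels, the training Jacobian $\partial_\theta(f_\theta(x_j))_j$ has full rank $QN$ at the minimizer, by Proposition \ref{prop:transfer}. We claim no bound on the size of the weights, and we have not optimized $C$.
\end{remark}

\section{Notations}

The following terms are used in the proofs.

\begin{definition}
\leavevmode
\begin{enumerate}
\item For $1\le s\le M$, the inputs are \emph{$s$-exposed} if some affine function $t:\R^M\to\R$ vanishes at $s$ affinely independent inputs and takes distinct positive values at the other $N-s$.
\item Let $\gamma=\Pi\circ\Gamma|_E$ be a compression. Choose linear coordinates $x=(u,v,w)$ on $\R^M$ in which $E=\{v=0,\,w=0\}$ and $\Pi x=v$. The \emph{shear} of $\gamma$ is
\[
G_\gamma(u,v,w)=(u,\,v+\gamma(u),\,w).
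\]
The choice $E=0$, $b=0$ gives the identity. If $r\ge1$, one of the shears is the \emph{elementary shear} $(u,v+u^2,w)$, with $u,v\in\R$.
\item A \emph{shear network of depth $n$} is a map of the form \eqref{eq:net} with $L=n$, in which each occurrence of $\sigma$ is replaced by some shear. Changes of coordinates are absorbed into the affine maps.
\item Labels $Y=(y_j)_j\in\R^{QN}$ are \emph{stably fitted in depth $n$} if there are shear networks $F_c$ of depth $n$, $c\in\R^{QN}$, with fixed shears and with affine maps depending smoothly on $c$, such that $\Phi(c)=(F_c(x_j))_j$ takes the value $Y$ at a point $c_*$ where $D\Phi(c_*)$ is invertible.
\item A \emph{projective map} of $\R^d$ is a map $T=a/g$, where $a:\R^d\to\R^d$ and $g:\R^d\to\R$ are affine and together have an invertible $(d+1)\times(d+1)$ coefficient matrix. It extends to a bijection of $\R\mathbb P^d$. We call $T$ \emph{positive} on a finite set $Z$ if $g>0$ on $Z$. Its \emph{distortion} on $Z$ is then $\max_Zg/\min_Zg$.
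\end{enumerate}
\end{definition}

\section{Networks with More Data than Width}

We first solve the interpolation problem for shear networks and transfer the solution to $\sigma$. We then treat the activations which produce no nontrivial shear.

\subsection{Other Work}

We know of no earlier extension of \cite[Theorem 2.1]{CM} past linear regression for its full class of activations. The sequel \cite{BCCEM} also constructs its zero loss minimizers for $N\le M$. The closest results and the ideas we borrow are these.

\begin{itemize}
\item For coordinate-wise activations which are analytic and not polynomial near a point, Madden and Thrampoulidis \cite{MT} and Madden \cite{Mad} fit about $M^2/2$ generic inputs with scalar labels. Their constants are better than ours at small depth, but their bounds do not grow with $L$. Deep networks with polynomial activations are treated in \cite{CP}, at widths of order $N$.

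\item For ReLU, Yun, Sra and Jadbabaie \cite{YSJ} obtain a capacity of order $LM^2$; Yamasaki \cite{Yam} had sketched a bound of this kind for sigmoids. Since ReLU has $r=0$, Theorem \ref{thm:mult} does not contain the ReLU result. Under a separation assumption on the inputs, fewer than $N$ parameters can suffice for discrete labels \cite{PLYS,YY}. We make no such assumption.

\item Depth linear in $N$ suffices for ReLU networks of width two, by Hern\'andez and Zuazua \cite{HZ}, and for layer normalization networks of width three, by Ni, Guo, Jia and Huang \cite{NGJH}. Both treat the data one point at a time, as we do in Section \ref{sec:proj}. For large $N$, Remark \ref{rem:LN} divides the depth in \cite{NGJH} by the square of the width.

\item Cheng, Li, Lin and Shen \cite{CLLS} show that the flows of an affine invariant family of vector fields interpolate all finite data exactly when the family contains a nonlinear field. This is a continuous time, residual analogue of the qualitative content of Theorem \ref{thm:add}. Their theorem does not bound the number of layers.

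\item The use of neurons as registers, with the identity and the square obtained by rescaling, follows Kidger and Lyons \cite{KL}, who work coordinate-wise. The power of a single quadratic shear is familiar from Derksen's theorem on tame polynomial automorphisms, see \cite{vdE}. Section \ref{sec:mult} adapts the baby step, giant step method of Paterson and Stockmeyer \cite{PS}. The forward and backward pass in Proposition \ref{prop:plane} plays the role of the width doubling in \cite{BELM,MT}.
\end{itemize}

\subsection{Preliminaries}

\begin{lemma}\label{lem:vdm}
Let $\tau_1,\dots,\tau_n$ be distinct positive numbers, and let $f_1,\dots,f_n$ be nonzero real polynomials of distinct degrees $d_i$. Then $[\tau_j^{d_i}]$ is invertible, and so is $[f_i(R\tau_j)]$ for all large $R$.
\begin{proof}
By Descartes' rule of signs, a nontrivial combination of $n$ monomials has at most $n-1$ positive zeros. This gives the first claim. For the second, divide row $i$ by $R^{d_i}$ and by the leading coefficient of $f_i$, and let $R\to\infty$.
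\end{proof}
\end{lemma}

Compressions do not see terms of the form $\lambda(v)v$. Up to a constant factor in the rank, they see everything else.

\begin{lemma}\label{lem:structure}
There is a linear form $\lambda$ such that $\Gamma'(v)=\Gamma(v)-\lambda(v)v$ has $\rk\Gamma'\le6r$.
\begin{proof}
We may assume $6r<M$. Let $b\le r$ be the maximum, over all subspaces $E$, of the dimension of the span of $\Gamma(E)$ in $\R^M/E$. In a maximizing $E$, choose $v_1,\dots,v_b$ such that the $\Gamma(v_i)$ are independent modulo $E$. Let $E_0=\spn\{v_i\}$ and $V=E_0+\spn\{\Gamma(v_i)\}$. Then $\dim V\le2r<M/3$, so $\codim V\ge2$.

If $v\notin V$, the $\Gamma(v_i)$ remain independent modulo $E_0+\R v$, and the maximality of $b$ gives $\Gamma(v)\in V+\R v$. In coordinates on $\R^M/V$, this yields the polynomial identities $v^i\Gamma^j(v)=v^j\Gamma^i(v)$. There are at least two such coordinates, so $\Gamma^i(v)=\lambda(v)v^i$ with one linear form $\lambda$. Thus $\Gamma'$ takes values in $V$.

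For any complement $E$ of $V$, the map $\Gamma'|_E$ is the compression of $\Gamma$ defined by the projection onto $V$ along $E$. Its radical has codimension at most $r$ in $E$, and at most $3r$ in $\R^M$. Since $\dim V\le M/2$, there are two complements with $E_1+E_2=\R^M$. The intersection of their two radicals lies in $\rad\Gamma'$ and has codimension at most $6r$.
\end{proof}
\end{lemma}

The next lemma is a local form of the classical fact that maps preserving lines are projective.

\begin{lemma}\label{lem:flat}
If all points of an open ball are regular with $r=0$, then $\sigma$ agrees on this ball with a projective map.
\begin{proof}
By Lemma \ref{lem:structure}, $\partial_i\partial_j\sigma=\lambda_i\partial_j\sigma+\lambda_j\partial_i\sigma$ for some functions $\lambda_i$. Taking a trace gives $\partial_i\log|\det D\sigma|=(M+1)\lambda_i$. Hence the $C^1$ function $h=|\det D\sigma|^{-1/(M+1)}$ satisfies $\partial_ih=-\lambda_ih$, and in the sense of distributions
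\[
\partial_i\partial_j(h\sigma)=(\partial_i\partial_jh)\,\sigma .
\]
Apply $\partial_k$ and use the symmetry in $i$ and $k$ to get $(\partial_i\partial_jh)\,\partial_k\sigma=(\partial_k\partial_jh)\,\partial_i\sigma$. The products are defined because $\partial_i\partial_jh$ has order at most one and $\sigma$ is $C^2$. Choosing $k\ne i$ and multiplying by the $C^1$ matrix $(D\sigma)^{-1}$, we find $\partial_i\partial_jh=0$. So $h$ and $h\sigma$ are affine. Their coefficient matrix is invertible because $\sigma$ maps the ball onto an open set.
\end{proof}
\end{lemma}

\subsection{Shear Model}

\begin{lemma}\label{lem:shear}
For every compression $\gamma$ there are affine maps $A_\eps,A'_\eps$ such that $A'_\eps\circ\sigma\circ A_\eps\to G_\gamma$ in $C^1$ on compact sets as $\eps\to0^+$.
\begin{proof}
By Taylor's theorem,
\[
\tilde\sigma(x):=D\sigma(z)^{-1}\big(\sigma(z+x)-\sigma(z)\big)=x+\Gamma(x)+e(x),
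\]
with $e(x)=o(|x|^2)$ and $De(x)=o(|x|)$. Let $S_\eps(u,v,w)=(\eps u,\eps^2v,\eps^{3/2}w)$. Then
\[
S_\eps^{-1}\tilde\sigma(S_\eps x)=x+\eps^2S_\eps^{-1}\,\Gamma\big((u,\eps v,\eps^{1/2}w)\big)+S_\eps^{-1}e(S_\eps x).
\]
The matrix $\eps^2S_\eps^{-1}$ tends to the projection onto the $v$ coordinates. So the middle term is a quadratic map whose coefficients converge to those of $(0,\gamma(u),0)$. Since $\|S_\eps\|=O(\eps)$ and $\|S_\eps^{-1}\|=O(\eps^{-2})$, the last term and its derivative tend to zero uniformly on compact sets.
\end{proof}
\end{lemma}

The approximation error can be removed completely.

\begin{proposition}\label{prop:transfer}
If $Y$ is stably fitted in depth $n$, then for every $L\ge n$ the network \eqref{eq:net} attains zero loss at a point where the training Jacobian has rank $QN$.
\begin{proof}
Insert $L-n$ identity shears, replace each shear by its approximation from Lemma \ref{lem:shear}, and merge adjacent affine maps. We obtain networks \eqref{eq:net} whose parameters $\theta_\eps(c)$ are smooth in $c$. Their outputs $\Phi_\eps(c)$ converge to $\Phi(c)$ in $C^1$ on compact sets. Consider
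\[
\Psi_\eps(c)=c-D\Phi(c_*)^{-1}\big(\Phi_\eps(c)-Y\big).
\]
On a sufficiently small closed ball about $c_*$, we have $\|D\Psi_\eps\|\le\frac12$ for all small $\eps$. Also $\Psi_\eps(c_*)\to c_*$. Hence for small $\eps$, $\Psi_\eps$ is a contraction of this ball into itself. At its fixed point, $\Phi_\eps=Y$ and $D\Phi_\eps$ is invertible. The chain rule gives the claim on the rank.
\end{proof}
\end{proposition}

If two coordinates can be spared, repeated squaring fits one more point per layer.

\begin{proposition}\label{prop:square}
Let $r\ge1$ and $Q\le M-2$. Free labels on $s$-exposed inputs are stably fitted in depth $\max\{N-s-1,0\}$.
\begin{proof}
Let $t$ vanish at $x_1,\dots,x_s$. Choose affine functions $\alpha_i$ with $\alpha_i(x_j)=\delta_{ij}$ for $i,j\le s$. We realize
\[
F(x)=\sum_{i=1}^s a_i\,\alpha_i(x)+\sum_{k=0}^{N-s-1}c_k\,t(x)^{2^k},\qquad a_i,c_k\in\R^Q\subset\R^{M-2}.
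\]
If $N\le s+1$, this map is affine. Otherwise start from $(u,v,w)=(t(x),\,0,\,\sum_ia_i\alpha_i(x)+c_0t(x))$. For $k=1,\dots,N-s-1$, apply the elementary shear and then the linear map $(u,v,w)\mapsto(v,0,w+c_kv)$. At the end, $w=F(x)$. The map from the $QN$ coefficients to $(F(x_j))_j$ is linear and block triangular, and it is invertible by Lemma \ref{lem:vdm}.
\end{proof}
\end{proposition}

For $M=2$ there is no spare coordinate. We instead run a H\'enon map forward and then backward, and perturb it on the way.

\begin{proposition}\label{prop:plane}
Let $M=2$ and $r\ge1$. Scalar free labels on distinct inputs are stably fitted in depth at most $N-1$.
\begin{proof}
The map $H(u,v)=(u^2-v,u)$ and its inverse $(v,v^2-u)$ are elementary shears up to affine maps, and $\det DH=1$. We have $H^i(t,0)=(p_i(t),p_{i-1}(t))$, where $p_{-1}=0$, $p_0=t$ and $p_{i+1}=p_i^2-p_{i-1}$. Thus $\deg p_i=2^i$ for $i\ge0$.

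Let $k=\lceil N/2\rceil-1$. Select $N$ of the following $2k+2$ pairs $(i,h)$, in which $h$ is a polynomial in $u,v$:
\[
(i,u)\ \text{ for }0\le i\le k,\qquad (i,uv)\ \text{ for }1\le i\le k,\qquad (k,u^2).
\]
The polynomials $h(H^i(t,0))$ have the distinct positive degrees $2^i$, $3\cdot2^{i-1}$ and $2^{k+1}$. Each Hamiltonian vector field $V_h=(-\partial_vh,\partial_uh)$ has an affine flow. For $c\in\R^N$, let $B_i$ be the composition of the time $c_{i,h}$ flows of $V_h$ over the selected pairs with first entry $i$. Then
\[
J_c=H^{-k}\circ B_k\circ H\circ B_{k-1}\circ\cdots\circ H\circ B_0
\]
is a shear network of depth $2k\le N-1$, and $J_0$ is the identity. Its derivative in $c_{i,h}$ at $c=0$ is the pullback of $V_h$ by $H^i$. This equals $V_{h\circ H^i}$ because $\det DH=1$. Its second component at $(t,0)$ is $\frac d{dt}h(H^i(t,0))$, and these $N$ polynomials are nonzero and have distinct degrees.

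Choose an affine function $\tau$ with distinct positive values on the inputs, and let $\Phi_0(c)$ list the second components of the points $J_c(R\tau(x_j),0)$. Then $\Phi_0(0)=0$, and $D\Phi_0(0)$ is invertible for large $R$ by Lemma \ref{lem:vdm}. For small $\delta>0$, the inverse function theorem gives $c_*$ with $\Phi_0(c_*)=\delta Y$ and $D\Phi_0(c_*)$ invertible. It remains to multiply the output by $1/\delta$.
\end{proof}
\end{proposition}

\subsection{Projective Nonlinearity}\label{sec:proj}

In this subsection $\sigma$ is not affine, but agrees on some open set with a projective map $P$. ReLU is an example. We exploit the boundary of the region where the two maps agree.

Let $h$ be the denominator of $P$, and let $U$ be the interior of the set of $x\in\R^M$ with $\sigma(x)=P(x)$ in $\R\mathbb P^M$. Then $h$ has no zero in $U$. If $U$ were all of $\R^M$, then $h$ would be constant and $\sigma$ affine. Hence there are an open ball $\cB\subset U$ and a point $p\in\partial\cB\setminus U$. We normalize $h>0$ on $\cB$, and put
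\[
\kappa=\sup_\cB h\,/\inf_\cB h\in[1,\infty].
\]
By a \emph{layer} we mean here a map $A'\circ\sigma\circ A$, with $A:\R^{M-1}\to\R^M$ and $A':\R^M\to\R^{M-1}$ affine.

\begin{lemma}\label{lem:undo}
Let $T$ be a projective map of $\R^{M-1}$ which is positive on a finite set $Z$, with distortion equal to $1$ or less than $\kappa$. Then some layer agrees with $T$ on $Z$.
\begin{proof}
If $h$ is constant, then $\kappa=1$, so $T$ agrees on $Z$ with an affine map. Embed $Z$ into $\cB$ by an injective affine map. As $\sigma$ is affine and injective on $\cB$, a suitable $A'$ exists.

Otherwise, after a Euclidean motion and a rescaling of $h$, we may assume that $h(x)=x^1$ and that $\cB$ is centered on the first axis. Write $x=(x^1,x')$. The projective map $(1/x^1,x'/x^1)$ has the same denominator as $P$, so it is an affine function of $P(x)$. Let $T=a/g$. By the distortion bound, there is $\mu>0$ with $\inf_\cB h<\mu g<\sup_\cB h$ on $Z$. For small $\eps>0$, the affine map $A=(\mu g,\eps a)$ sends $Z$ into $\cB$. On these points $x'/x^1=(\eps/\mu)T$.
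\end{proof}
\end{lemma}

\begin{lemma}\label{lem:move}
Let $Z\subset\R^{M-1}$ be finite and nonempty, and let $\zeta_*$ lie outside its convex hull. There is a projective map $T$, positive on $Z$, such that for every $w\in\R^{M-1}$ some layer agrees with $T$ on $Z$ and sends $\zeta_*$ to $w$. If $\kappa=1$, the distortion of $T$ on $Z$ is $1$. If $\kappa<\infty$, it can be made arbitrarily close to $1$.
\begin{proof}
Choose a linear form $\phi$ with $\phi(\zeta-\zeta_*)>0$ for $\zeta\in Z$. Let $o$ be the center of $\cB$, and put $J_0=\eps\phi(\cdot)(o-p)$. For small $\eps>0$, the condition
\begin{equation}\label{eq:inball}
q+J(\zeta-\zeta_*)\in\cB\qquad\text{for all }\zeta\in Z
\end{equation}
holds at $(q,J)=(p,J_0)$. It therefore holds for all nearby $q\in\R^M$ and linear maps $J:\R^{M-1}\to\R^M$.

Since $p\notin U$, we can choose such a $q$ with $\sigma(q)\ne P(q)$. Thus $q'=P^{-1}(\sigma(q))\in\R\mathbb P^M$ differs from $q$. Next choose $J$ near $J_0$ which is injective, and whose image does not contain the direction of the line $qq'$. Then the projective closure of the hyperplane $q+\im J$ misses $q'$. Its image under $P$ is a projective hyperplane, which contains finite points by \eqref{eq:inball}. So it is the closure of an affine hyperplane $H'$, and $\sigma(q)\notin H'$.

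Let $A(\zeta)=q+J(\zeta-\zeta_*)$, fix an affine isomorphism $\psi:H'\to\R^{M-1}$, and set $T=\psi\circ P\circ A$. This is a projective map with denominator $h\circ A$. Because $\sigma(q)\notin H'$, we can extend $\psi$ to an affine map $A'$ on $\R^M$ with $A'(\sigma(q))=w$. The layer $A'\circ\sigma\circ A$ has the required values. If $\kappa=1$, then $h\circ A$ is constant. If $\kappa<\infty$, then $h(p)>0$, and $A(Z)$ can be placed arbitrarily close to $p$.
\end{proof}
\end{lemma}

\begin{proposition}\label{prop:proj}
For $s$-exposed inputs and free labels in $\R^{M-1}$, zero loss is attained whenever $L\ge N-s+1$.
\begin{proof}
Let $n=N-s$. Number the inputs so that $t(x_1)>\dots>t(x_n)>0$ and $t(x_j)=0$ for $j>n$. Choose an affine map $\alpha$ with $\alpha(x_j)=y_j$ for $j>n$, and begin by sending the inputs to
\[
\zeta_j=\alpha(x_j)-R\,t(x_j)e_1\in\R^{M-1}.
\]
For large $R$, the first coordinates of $\zeta_1,\dots,\zeta_n$ increase strictly and are smaller than those of all the labels. Put $Z_i=\{y_1,\dots,y_N\}\cup\{\zeta_{i+1},\dots,\zeta_n\}$. Then $\zeta_i$ lies outside the convex hull of $Z_i$.

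We construct projective maps $T_i$, positive on $Z_i$, such that after $i$ layers the input $x_j$ is located at $T_i(\zeta_j)$ if $i<j\le n$, and at $T_i(y_j)$ otherwise. Let $T_0$ be the identity. A projective map is injective and maps segments to segments in the region where its denominator is positive. Hence $T_{i-1}(\zeta_i)$ lies outside the convex hull of $T_{i-1}(Z_i)$. Apply Lemma \ref{lem:move} to this point and this set, put $T_i=T\circ T_{i-1}$, and take $w=T_i(y_i)$. This completes the step.

Denominators multiply under composition, so distortion is submultiplicative. By Lemma \ref{lem:move}, we can therefore arrange that the distortion of $T_n$ on $Z_n$ is $1$ or less than $\kappa$; for $\kappa=\infty$ this is automatic. If $g$ is the denominator of $T_n$, that of $T_n^{-1}$ has the value $1/g(y)$ at $T_n(y)$. So $T_n^{-1}$ is positive on $T_n(Z_n)$, with the same distortion. By Lemma \ref{lem:undo}, one more layer sends each $T_n(y_j)$ to $y_j$. The same lemma lets any remaining layers act as the identity on the labels.
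\end{proof}
\end{proposition}

\subsection{Feed-Forward Neural Networks}\label{sec:ffnn}

We can now prove Theorem \ref{thm:add}.

\begin{proof}
Distinct inputs are $1$-exposed: take a linear form which separates them and subtract its minimum. Generic inputs are $\min\{M,N\}$-exposed. Indeed, for $N\le M$ they are affinely independent, and we take $t=0$. For $N>M$, any $M+1$ of them are affinely independent, and no hyperplane through $M$ of them is parallel to the line through two others. We then let $t$ define a facet of their convex hull. It is therefore enough to treat $s$-exposed inputs with $L\ge N-s+1$.

Class labels may be replaced by any $Q$ affinely independent points, since an affine map sends these to the given vectors. Such points exist in $\R^{M-1}$.

Suppose first that $r=0$ at every regular point. The regular points form a nonempty open set, so Lemma \ref{lem:flat} and Proposition \ref{prop:proj} give the result.

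Now suppose that $r\ge1$ at some regular point. If $M=2$, the labels may be taken to be scalar, and $L\ge N-1$ because $s\le2$. Propositions \ref{prop:plane} and \ref{prop:transfer} apply. If $M\ge3$, free labels are covered by Propositions \ref{prop:square} and \ref{prop:transfer}.

For class labels and $M\ge3$, use the same two propositions, with $L-1$ hidden layers, to send the classes to distinct points among the $M$ points
\[
0,\ -e_1,\ e_1,\ \dots,\ e_{M-2}\in\R^{M-2}.
\]
Up to scale, their only affine dependence is $e_1+(-e_1)-2\cdot0=0$. The map $w\mapsto(w^1,0,w)$ followed by the elementary shear gives $(w^1,(w^1)^2,w)$, which destroys this dependence. Affine independence is an open condition, so by Lemma \ref{lem:shear} one layer with activation $\sigma$ also makes the $M$ points affinely independent. The output layer sends them to the labels.
\end{proof}

\section{Proof of Theorem \ref{thm:mult}}\label{sec:mult}

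For $M<24$ the result follows from Theorem \ref{thm:add}(b), since then $N\le24^2N/(rM)$ and $\rho\le r$. Assume $M\ge24$, and put $m=\lfloor M/12\rfloor\ge2$. We first extract a bilinear operation of controlled size from $\Gamma$.

\begin{lemma}\label{lem:bilinear}
Let $1\le k\le r$. There are a compression $\gamma:E\to\R^b$ with $\dim E+b\le3k$, and linear maps $J_1,J_2,B$, such that
\[
\beta:\R^k\times\R^k\to\R^k,\qquad\beta(\xi,\eta)=B\gamma(J_1\xi,J_2\eta),
\]
has at least one of the following properties:
\begin{enumerate}
\item[(O)] the values of $\beta$ span $\R^k$;
\item[(I)] $\beta(\cdot,\eta)\ne0$ for every $\eta\ne0$.
\end{enumerate}
\begin{proof}
Let $\gamma_0=\Pi_0\circ\Gamma|_{E_0}$ have rank $r$. If its values span at least $k$ dimensions, choose $u_1,\dots,u_k\in E_0$ and a linear map $B_0$ with $B_0\gamma_0(u_i)=e_i\in\R^k$. Put $J_1e_i=J_2e_i=u_i$. Then $\beta=B_0\gamma_0(J_1\cdot,J_2\cdot)$ satisfies (O).

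Otherwise $\codim\rad\gamma_0\ge k$. The forms $\lambda\gamma_0(u,\cdot)$, with $\lambda$ linear and $u\in E_0$, span the annihilator of $\rad\gamma_0$. So there are $\lambda_i,u_i,u_j'$ with $\lambda_i\gamma_0(u_i,u_j')=\delta_{ij}$ for $i,j\le k$. Put $J_1e_i=u_i$, $J_2e_j=u_j'$ and $B_0=(\lambda_1,\dots,\lambda_k)$. Then the $i$th component of $\beta(e_i,\eta)$ is $\eta_i$, which gives (I).

In both cases, let $E=\im J_1+\im J_2$, let $\Pi$ be $B_0\Pi_0$ regarded as a map onto its image, and let $B$ be the inclusion of this image.
\end{proof}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:mult}]
\emph{Step 1: Registers.} Let $k=\min\{r,\lfloor m/2\rfloor\}$, so that $k\ge r/48$, and take $\beta$ from Lemma \ref{lem:bilinear}. Reserve at most $3k$ coordinates for the variables $u,v$ of $G_\gamma$. The other coordinates, which the shear leaves unchanged, are called registers. By the identity
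\[
4\gamma(u,u')=\gamma(u+u')-\gamma(u-u'),
\]
two shears suffice for the following operation. Read $\xi$ and $\eta$ as linear functions of some registers, and add a linear function of $\beta(\xi,\eta)$ to some other registers. Since $\beta\ne0$, the product of two scalars is a special case. With one spare register, any register can thus be overwritten by a product of two registers, at the cost of two shears.

\emph{Step 2: Adding $km$ coefficients at once.} Given a scalar $t$, use at most $6m$ shears to store
\[
\xi_i=t^i,\quad\eta_j=t^{mj}\quad(0\le i,j<m),\qquad T=t^{m^2},\qquad S=t^{m^3}.
\]
We also keep accumulators $a_0,\dots,a_{m-1}$, initially zero. At the very end we compute the output
\[
F=\sum_{h=0}^{m-1}T^ha_h
\]
by Horner's rule, with at most $2m$ shears. We identify an exponent $i+mj+m^2h<m^3$ with its digits $(i,j,h)$, and index the coordinates of $\R^k$ from $0$. Let $\Omega=\{0,\dots,m-k\}^2$. For each $\nu\in\Omega$ we define an \emph{addition}, which costs two shears and depends on an arbitrary matrix $\Lambda$.

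In case (O), write $\nu=(i_0,j_0)$, take $\Lambda\in\R^{m\times k}$, and add
\[
\Lambda\,\beta\big((\xi_{i_0+i})_{i<k},(\eta_{j_0+j})_{j<k}\big)
\]
to the vector $(a_h)_{h<m}$. Let $V$ be the span of the components of $\beta((t^i)_{i<k},(t^{mj})_{j<k})$. The monomials $t^{i+mj}$ are distinct, so (O) gives $\dim V=k$. The addition changes $F$ by
\[
t^{i_0+mj_0}\sum_{h<m}T^hg_h,\qquad g_0,\dots,g_{m-1}\in V\text{ arbitrary}.
\]

In case (I), write $\nu=(i_0,h_0)$, take $\Lambda\in\R^{k\times m}$, and add $\beta((\xi_{i_0+i})_{i<k},\Lambda\eta)$ to the vector $(a_{h_0+h})_{h<k}$. Let $V$ consist of the polynomials $\sum_{i,h<k}\beta_h(e_i,\eta')\,t^iT^h$ with $\eta'\in\R^k$. By (I), $\dim V=k$. The addition changes $F$ by
\[
t^{i_0}T^{h_0}\sum_{j<m}t^{mj}g_j,\qquad g_0,\dots,g_{m-1}\in V\text{ arbitrary}.
\]

In either case, the nonzero elements of $V$ have exactly $k$ different degrees. These correspond to a set $\Delta\subset\{0,\dots,k-1\}^2$ of digit pairs, namely pairs $(i,j)$ in case (O) and pairs $(i,h)$ in case (I). The addition at $\nu$ therefore offers $km$ degrees, all less than $m^3$: the digit pair is any element of $\Delta+\nu$, and the remaining digit is arbitrary.

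\emph{Step 3: Making the degrees distinct.} We perform additions in rounds. Let $U$ be the union of the sets $\Delta+\nu$ used so far in the current round. We have
\[
\sum_{\nu\in\Omega}|(\Delta+\nu)\cap U|\le k|U|,\qquad|\Omega|\ge m^2/4.
\]
As long as $|U|<m^2/8$, some $\nu$ thus has $|(\Delta+\nu)\setminus U|\ge k/2$. We perform that addition, and collect at least $km/2$ degrees which are new to the round. Once $|U|\ge m^2/8$, we close the round by multiplying every accumulator by $S$, at the cost of $2m$ shears, and begin again with $U=\emptyset$. This raises all earlier degrees by $m^3$, so degrees from different rounds never coincide. We stop as soon as at least $N$ degrees have been collected.

There are at most $2N/(km)+1$ additions. A closed round contributes at least $m^3/8$ degrees, so at most $8N/m^3$ rounds are closed. Since $m\ge2k$, the total number of shears is at most
\begin{equation}\label{eq:count}
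\frac{4N}{km}+2+\frac{16N}{m^2}+8m\le\frac{12N}{km}+8m+2=O\Big(\frac N{rM}+M\Big).
\end{equation}

The output is linear in the tuple of matrices $\Lambda$. For $N$ of the collected degrees, choose tuples which give output polynomials $f_1,\dots,f_N$ of those degrees. Linear combinations of these tuples give shear networks with output $\sum_ic_if_i(t)$, $c\in\R^N$. Finally set $t=R\tau(x)$, where $\tau$ is affine with distinct positive values on the inputs and $R$ is large. By Lemma \ref{lem:vdm}, the map from $c$ to the $N$ outputs is linear and invertible. Thus all scalar labels are stably fitted in depth at most \eqref{eq:count}. We have used at most $3k+3m+3\le6m\le M/2$ coordinates.

\emph{Step 4: Generic inputs.} Now let $k=\min\{\rho,m\}\ge\rho/24$. By diagonalizing a scalar compression of rank $\rho$, we find a nondegenerate scalar compression on a subspace of dimension $k$. In a pair of dual bases its bilinear form is the scalar product on $\R^k$. As in Step 1, this costs two shears and $k+1$ reserved coordinates.

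Store disjoint groups of input coordinates as $\xi\in\R^k$, $\eta\in\R^m$ and $T\in\R$, and start with one accumulator $a=0$. The update
\[
a\ \longmapsto\ Ta+\langle\xi,\Lambda\eta\rangle,\qquad\Lambda\in\R^{k\times m},
\]
costs four shears. After $n=\lceil N/(km)\rceil$ updates, $a$ is an arbitrary linear combination of the $nkm\ge N$ distinct monomials $T^h\xi_i\eta_j$ with $0\le h<n$. If $f_1,\dots,f_N$ are $N$ of these, their linear independence implies that $\det[f_i(x_j)]$ is a nonzero polynomial in $X$. So on generic inputs, all scalar labels are stably fitted in depth $4n=O(N/(\rho M)+1)$. We have used $2k+m+4\le6m\le M/2$ coordinates.

\emph{Step 5: Conclusion.} For free labels with $Q\le M/2$, run the scalar construction $Q$ times with independent coefficients, and store the results in $Q$ unused coordinates. This is possible because both constructions retain the input variables which they use. Proposition \ref{prop:transfer} gives zero loss.

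For class labels, use the scalar construction and Proposition \ref{prop:transfer}, with $L-Q$ layers, to send each input to the number of its class. By Theorem \ref{thm:add}(b), a further $Q$ layers send $e_1,2e_1,\dots,Qe_1\in\R^M$ to the $Q$ label vectors. Since $Q\le M$, this proves (a) and (b).
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

\begin{proof}
(a) Let $F_\ell=A_\ell\circ\cdots\circ A_1$, with $F_0$ the identity. We say that an input is \emph{hit} in layer $\ell\le L$ if this is the first layer in which the argument of $\sigma$ is $0$. In that case $F_\ell(x_j)=0$. On the inputs which are never hit, $f_\theta$ agrees with the affine map $F_{L+1}$.

Almost all scalar labels are pairwise distinct, and are such that no affine function fits $M+2$ of them. Suppose such labels are fitted. Two inputs hit in the same layer would have the same output, so at most $L$ inputs are hit. Hence $N-L\le M+1$.

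For class labels, note that for generic inputs any $M$ differences $x_i-x_j$ whose index pairs form a forest are linearly independent. So a nonconstant affine function takes at least $n-M+1$ values on any $n$ inputs. Let $\ell_0\le L+1$ be the last index for which $F_{\ell_0}$ is not constant, and let $\phi$ be a nonconstant component of $F_{\ell_0}$. Inputs hit in the same layer $\ell\le\ell_0$ have the same value of $\phi$. If $\ell_0=L+1$, then $\phi$ takes at most $Q$ values on the other inputs, so $N\le L+Q+M-1$. If $\ell_0\le L$, at most $L+M-1$ inputs are hit up to layer $\ell_0$. All the others are merged by $A_{\ell_0+1}$ and so belong to one class. Thus $N\le L+M-1+N_{\max}$.

(b) The statement on free labels holds because a smooth image of $\R^K$ in $\R^{QN}$ is a null set if $K<QN$. For class labels, choose a linear form $\lambda$ which separates two of the labels in use. If $(\theta,X)$ has zero loss, then the analytic function $\lambda f_\theta$ is not constant. So each $\lambda f_\theta-\lambda y_j$ vanishes at $x_j$ to finite order, and there are multi-indices $\alpha_j$ with
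\[
\partial_x^{\alpha_j}(\lambda f_\theta-\lambda y_j)(x_j)=0,\qquad\nabla_x\partial_x^{\alpha_j}(\lambda f_\theta)(x_j)\ne0,\qquad j=1,\dots,N.
\]
The $j$th equation involves no input other than $x_j$. For fixed $(\alpha_j)_j$, these conditions therefore define a submanifold of $\R^K\times\R^{MN}$ of dimension $K+MN-N$. If $K<N$, its projection to $\R^{MN}$ is a null set, and there are only countably many choices of $(\alpha_j)_j$. Both arguments apply to any analytic family of maps, with $K$ the dimension of its parameter manifold.

(c) Up to affine maps, $\sigma$ equals $\tilde\sigma(x)=x+\Gamma(x)$. By Lemma \ref{lem:structure},
\[
\tilde\sigma(x)=x+\lambda(x)x+B\gamma_0(Jx),
\]
where $J:\R^M\to\R^{6r}$ and $B:\R^{6r}\to\R^M$ are linear, and $\gamma_0$ is a fixed quadratic map of $\R^{6r}$. If $W_1,\dots,W_L$ are invertible, then $f_\theta$ is a composition of $L$ affine conjugates of $\tilde\sigma$, followed by an affine map to $\R^Q$. Each conjugate has the form
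\[
x\mapsto x+\mu(x)(x-x_0)+B'\gamma_0(J'x),
\]
with $\mu,J'$ affine, $B'$ linear and $x_0\in\R^M$. This family has $(6r+1)(2M+1)$ parameters. Hence these $f_\theta$ lie in a polynomial image of $\R^{K'}$, within the finite dimensional space of polynomial maps of degree at most $2^L$.

By continuity, the semialgebraic set of all $f_\theta$ lies in the closure of that image. Polynomial images and closures do not increase the dimension of a semialgebraic set, and such a set is a finite union of analytic manifolds of at most its dimension \cite[Sections 2.8 and 2.9]{BCR}. So the maps $f_\theta$ form finitely many analytic families of dimension at most $K'$, and the argument in (b) applies to each.
\end{proof}

\end{document}
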